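# Tamper-Tolerant Joint Diagnosis of Discrete Event Systems: The Critical Attack Rate Is Computable When Any Symbol Can Be Inserted or Deleted

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies fault diagnosis in a live nondeterministic finite automaton that is watched by several sites without a common clock. Before a site records its observations, an attacker may insert or delete any symbol, and may substitute some, at positive costs. Its budget grows at a given rate with the number of plant events. Without attacks, it is known to be undecidable whether a coordinator that holds all local records can diagnose the faults. We show that the critical attack rate, below which such a coordinator succeeds, is nevertheless computable to any accuracy, for any number of sites. Moreover, every rate below the critical one is tolerated even if each site only reports how often the strings of a fixed length occur in a fixed number of segments of its record. If the normal and post-fault parts of the plant are each strongly connected, one integer per site suffices, and the coordinator compares the sum of these integers with a threshold. Whether the critical rate is exactly zero is undecidable, already for two sites. The algorithms run in elementary time but are not efficient.

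## I. Introduction

Fault diagnosis is a basic estimation task in discrete event systems (DESs). An observer that knows the plant and sees some of its events must announce every fault and raise no false alarm [1]. With one observer, the feasibility of this task can be verified in polynomial time [2].

Networked plants are usually watched by several sites. Each site knows the order of its own observations, but not their order relative to those of other sites. The natural benchmark is a coordinator that is given all local records in full. Sengupta and Tripakis proved that diagnosability by such a coordinator, called *joint* diagnosability, is undecidable [3], [4]. Decidable versions of the problem typically fix a protocol or a rule for combining local decisions [5]–[7]. It is then unclear how much is lost relative to the benchmark.

The records may also be corrupted. Li, Hadjicostis, Wu, and Li [8] assign a cost to each insertion, deletion, and substitution. They verify diagnosability for one sensor unit and a bounded total cost, and they ask how to assess the benefit of multiple units. Decentralized diagnosability under cost constraints is considered in [9]. The work in [10] computes the state estimate of a coordinator from a given tuple of corrupted records, again under a bounded total cost. To our knowledge, no method is known for finding how much sustained tampering a coordinator with full records can tolerate.

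We let the budget grow at rate $r$ per plant event, and we study the supremum $\rho$ of the rates at which joint diagnosis is possible. Throughout, **every symbol of every site can be inserted and deleted at a finite cost**. The paper makes three contributions.

1) It shows that, for any number of sites, every rate below $\rho$ is tolerated by a coordinator that only receives local counts of substrings. As a consequence, $\rho$ is computable to any accuracy (Theorem 2).

2) When the normal and post-fault parts of the plant are each strongly connected, it constructs by linear programming a diagnoser with one counter per site, for any rate below $\rho$ (Theorem 3). Above $\rho$, an ultimately periodic attack keeps even the coordinator with full records confused forever (Corollary 1).

3) It proves that deciding whether $\rho=0$ is impossible, even for two sites and strongly connected parts (Theorem 4).

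The main technical result is Theorem 1. It turns a path whose outputs have matching substring counts into another path whose outputs are close in edit distance, at all sites at once. The closest earlier result is due to Fischer, Magniez, and de Rougemont [11], who relate substring counts to the edit distance *with block moves*. Our attacker cannot move blocks, and different sites call for different rearrangements of the same run. Asymptotic edit distances between regular languages [12], [13] concern a single sequence, and the distance between transducers in [14] is a supremum over inputs.

Two ingredients have antecedents elsewhere. Lemma 4 is a finite counterpart of the fact that finite extensions of zero-entropy loosely Bernoulli systems are loosely Bernoulli [15]. The proof of Lemma 2 uses a square-function estimate of the kind found in [16], which serves as a regularity lemma for words [17]. We prove both in the forms needed.

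## II. Background and Preliminaries

We write $\Sigma^*$ for the set of strings over $\Sigma$, $\varepsilon$ for the empty string, and $|y|$ for the length of $y$. For reals $a\le b$, the string $y(a,b]$ consists of the symbols of $y$ whose positions, numbered $1,\dots,|y|$, lie in $(a,b]$.

The distance $d(y,y')$ is the least number of single-symbol insertions and deletions that turn $y$ into $y'$. It is a metric and is subadditive under concatenation. For tuples of strings, $d$ is the sum of the componentwise distances. The $\ell_1$ norm of a vector is written $|\cdot|_1$.

Graphs are finite and directed, and may have parallel edges. A path $z$ is a string of edges, and $\#z$ is the vector that counts the occurrences of each edge in $z$.

The plant is a nondeterministic finite automaton $G=(X,\Sigma,\delta,X_0)$ with fault events $\Sigma_f\subseteq\Sigma$. A *run* is a path of $G$ that starts in $X_0$. It is *normal* if it contains no fault, and *$k$-faulty* if one of its first $k$ events is a fault. We assume that some run contains a fault and that $G$ is live, i.e., every state has an outgoing transition.

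Let $X_N$ be the set of states reached by normal runs, and $X_F$ the set of states reached by runs with a fault. No transition leaves $X_F$. Every state of $X_F$ is reached by a run that contains a fault and has at most $2|X|$ events.

There are $m$ sites. Site $i$ observes a nonempty set $\Sigma_i\subseteq\Sigma$, and these sets may overlap. For a run $s$, let $P_i(s)$ be the sequence of its events in $\Sigma_i$, and let $P(s)=(P_1(s),\dots,P_m(s))$.

## III. Observation Sequences under Rate-Constrained Attacks

We apply the cost model of [8] separately at each site, as for the local errors of [10]. At site $i$, the attacker may

1) insert any symbol of $\Sigma_i$;
2) delete any symbol;
3) substitute one symbol of $\Sigma_i$ for another, for a given (possibly empty) set of pairs.

Each symbol is altered at most once. Each operation has a cost in $\{1,\dots,c\}$, which may depend on the site and the symbols. Let $A_b(s)$ be the set of tuples obtainable from $P(s)$ at total cost at most $b$. Two facts will be used repeatedly.

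**(F1)** If $y\in A_b(s)$ and $d(y,y')\le j$, then $y'\in A_{b+cj}(s)$. Indeed, a symbol can be added by one insertion. It can be removed by cancelling its insertion or by deleting the symbol it came from.

**(F2)** Cancelling one operation lowers the cost by at least 1 and moves the tuple by distance at most 2. Hence $d(y,P(s))\le 2b$ for $y\in A_b(s)$.

The coordinator decides from the $m$ records at one instant. They reach it intact, and it has no other timing information.

**Definition 1.** Let $r\ge0$. The plant is *$r$-diagnosable* if for all $C,k\in\mathbb N$ there is $n_0$ such that
$$A_{C+r|s|}(s)\cap A_{C+r|t|}(t)=\emptyset \tag{1}$$
for every $k$-faulty run $s$ with $|s|\ge n_0$ and every normal run $t$. The *critical rate* $\rho$ is the supremum of these $r$, or $0$ if there are none.

Given $C$, the coordinator raises an alarm when the records have no normal explanation. Definition 1 says that this rule detects every fault. The detection time may depend on $k$, since the attacker can save its budget before the fault.

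An $r$-diagnosable plant is diagnosable at every smaller rate. Also $\rho\le mc$, because at rate $mc$ the attacker can delete everything.

**Example 1.** A plant repeats $ab$ until an unobservable fault occurs, and then repeats $aab$. Site 1 sees $a$, site 2 sees $b$, and all costs are 1. Neither site can detect the fault alone.

Consider the score $5|y_1|-7|y_2|$. On average it falls by 1 per normal event and rises by 1 per post-fault event. One operation changes it by at most 7, so $\rho\ge1/7$.

Conversely, $63j$ post-fault events with $9j$ insertions yield $(a^{42j},b^{30j})$. So do $84j$ normal events with $12j$ deletions. Hence $\rho=1/7$.

The critical rate also has a meaning for constant budgets, such as those of [8].

**Proposition 1.** Suppose that every cycle of $G$ contains an event seen by some site. Then $\rho>0$ if and only if, for some constant $K$, Definition 1 holds at $r=0$ with $n_0=K(C+k+1)$.

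*Proof.* ($\Rightarrow$) Let $G$ be $r$-diagnosable with $r>0$. Let $s$ be $k$-faulty, let $t$ be normal, and suppose that $A_C(s)\cap A_C(t)\ne\emptyset$. Replace the prefix of $s$ up to its first fault by a faulty run of length at most $2|X|$ to the same state, and call the result $s'$.

By (F1) and (F2), $P(t)\in A_b(s')$ for $b=c(4C+mk+2m|X|)$. Hence either $r|s'|<b$, or $|s'|$ is below the value of $n_0$ for the parameters $0$ and $2|X|$. Since $|s|\le|s'|+k$, the bound follows.

($\Leftarrow$) Let $r\le1/(2|X|)$, and suppose that a $k$-faulty $s$ and a normal $t$ violate (1). The run $t$ produces at least $|t|/|X|-1$ symbols, and $s$ produces at most $m|s|$. Comparing the lengths of the records gives $|t|\le2|X|((m+1)|s|+2C+1)$.

Both budgets are therefore at most $3C+1+2r|X|(m+1)|s|$. Thus
$$|s|<K\bigl(3C+k+3+2r|X|(m+1)|s|\bigr).$$
If $r>0$ is small enough, independently of $C$ and $k$, this bounds $|s|$. ∎

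**Critical Rate Problem.** Given $G$, the sites, the costs, and an accuracy $\gamma>0$, approximate $\rho$ within $\gamma$.

We attach the attacks to the plant, as in [8]. The *corrupted graph* $G_a$ has vertex set $X$ and two kinds of edges. There is a *plant edge* for each transition and each choice of keeping, deleting, or substituting its event at the sites that see it. There is an *insertion loop* for each state, site, and symbol of that site.

An edge $e$ delivers $o_i(e)\in\Sigma_i\cup\{\varepsilon\}$ to site $i$, and we write $o=(o_1,\dots,o_m)$. For a fixed $r\in[0,mc]$, the *excess* $w(e)$ is the cost of $e$, minus $r$ if $e$ is a plant edge. Thus $|w(e)|\le mc$. An attack on $s$ respects the budget $C+r|s|$ exactly when its path has total excess at most $C$.

Let $G_F$ be the subgraph of $G_a$ on $X_F$. Let $G_N$ be the subgraph on $X_N$, with the fault edges removed.

**Definition 2.** An *$\eta$-collision* of size $N$ is a pair of paths $z$ in $G_F$ and $z'$ in $G_N$, with $|z|+|z'|=N$, such that each of $w(z)$, $w(z')$, and $d(o(z),o(z'))$ is at most $\eta N$.

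**Lemma 1.** Let $0<\gamma\le1$ and $\eta=\gamma/(36mc^2)$. If there are $\eta$-collisions of arbitrarily large size, then $G$ is not $(r+\gamma)$-diagnosable.

*Proof.* Fix $n_0$, and take a collision of large size $N$. Precede $z$ by a faulty run of length at most $2|X|$, and extend it by $n_0$ events. Precede $z'$ by a normal run of length at most $|X|$. The added events are not attacked. The excesses do not increase, and the distance between the outputs is now at most $2\eta N$.

One of the two paths, say $z^+$, has at least $N/2$ edges. In the other path, cancel at most $\eta N+1$ operations to make its excess nonpositive. The distance is now at most $5\eta N$. By (F1), we can change the attack along $z^+$ so that the outputs coincide and its excess is at most $6c\eta N$.

Let $z^+$ have $\ell$ plant edges. Before the change it had at most $r\ell+\eta N$ insertion loops, so $N/2\le(1+r)\ell+\eta N$. Hence $N\le6mc\ell$, and the final excess is at most $\gamma\ell$.

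We have violated (1) at rate $r+\gamma$, with $C=0$, $k=2|X|$, and $|s|\ge n_0$. ∎

## IV. Substring Counts and Block Decompositions

**Definition 3.** Let $y\in\Sigma_i^*$. Its *window* at position $p$ is the string of length $q$ that ends at $p$, where $y$ is padded on the left with a fixed symbol of $\Sigma_i$. For an interval $J\subseteq(0,|y|]$, the vector $W_y(J)$, indexed by $\Sigma_i^q$, counts the windows at the positions in $J$. Put $W(y)=W_y((0,|y|])$.

The *$(q,B)$-report* of $y$ lists the vectors $W_y(J)$ for the $B$ segments
$$J=\bigl(\lfloor(b-1)|y|/B\rfloor,\ \lfloor b|y|/B\rfloor\bigr],\qquad b=1,\dots,B.$$

A report determines $|y|$. For fixed $q$ and $B$, it takes $O(\log|y|)$ bits.

Strings with equal reports can be far apart in the distance $d$. We will therefore cut a path into blocks and reassemble many copies of them. Two difficulties arise. First, each site erases different symbols and so shortens the blocks by a different factor. Second, one order of the blocks must serve all sites. Lemmas 2 and 3 deal with the first difficulty, and Lemma 4 with the second.

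A *bag* is a finite real combination $\beta=\sum_u\beta_u[u]$ of strings, with the convention $[\varepsilon]=0$. Its norm is
$$\|\beta\|=\max_\varphi\sum_u\beta_u\varphi(u),$$
where $\varphi$ ranges over the functions that are 1-Lipschitz for $d$ and vanish at $\varepsilon$. A nonnegative bag has norm $\sum_u\beta_u|u|$, and its *mass* is $\sum_{u\neq\varepsilon}\beta_u$.

For any two lists of $M$ possibly empty strings, Kantorovich–Rubinstein duality and Birkhoff's theorem [18] give
$$\Bigl\|\sum_j[u_j]-\sum_j[u'_j]\Bigr\|=\min_{\pi}\sum_j d(u_j,u'_{\pi(j)}), \tag{2}$$
where $\pi$ ranges over the permutations of $\{1,\dots,M\}$.

A *labeling* $h$ maps each symbol to a symbol or to $\varepsilon$. It acts on strings symbol by symbol, and on bags linearly.

Fix an integer $\Lambda\ge9$, and put $q=\lceil e^{\Lambda^3}\rceil$. The *block decomposition* of a string $x$ is the bag
$$\beta(x)=\frac1{\Lambda^3}\int_1^{e^{\Lambda^3}}\!\!\int_{\mathbb R}\bigl[\,x(a,a+\ell]\,\bigr]\,da\,\frac{d\ell}{\ell^2}. \tag{3}$$
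Each position of $x$ is covered with total weight exactly 1. Hence $\|h\beta(x)\|=|h(x)|$ for every labeling $h$. The mass of $\beta(x)$ is at most $|x|/\Lambda^3+1$.

The weight $d\ell/\ell^2$ treats all scales alike. This makes the decomposition almost commute with every labeling.

**Lemma 2.** For every string $x$ and labeling $h$,
$$\|h\beta(x)-\beta(h(x))\|\le 9|x|/\Lambda+2q.$$

*Proof.* Let $y=h(x)$ and $n^+=|x|+q$. Let $g$ equal 1 on $(p-1,p]$ whenever $h$ does not erase the $p$th symbol of $x$, and 0 elsewhere. Put
$$F(a)=\int_{-\infty}^a g,\qquad \theta_\ell(a)=\frac{F(a+\ell)-F(a)}{\ell}\in[0,1].$$
Then $h(x(a,b])=y(F(a),F(b)]$. For $\ell\le q$, the function $\theta_\ell$ vanishes outside $[-q,|x|]$.

Fix $\varphi$ as in the definition of the norm. For $a\le b$ let
$$\Phi(a,b)=\int_0^1\varphi\bigl(y(a+u,b+u]\bigr)\,du.$$
This function is 1-Lipschitz in each argument and vanishes for $a=b$. It differs from $\varphi(y(a,b])$ by at most 2.

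Split the range of $\ell$ in (3) into the $\Lambda^2$ bands $[L,e^\Lambda L]$, where $L=e^{j\Lambda}$ and $0\le j<\Lambda^2$. Then (3) is the average of the corresponding integrals over the bands, each normalized by $1/\Lambda$. For one band, put
$$\Psi(a)=\frac1\Lambda\int_L^{e^\Lambda L}\Phi(a,a+\ell)\frac{d\ell}{\ell^2}.$$
Then $|\Psi|\le1$, $\Psi$ is $2/(\Lambda L)$-Lipschitz, and $\Psi$ vanishes outside $[-q,|y|]$.

In this band, the value of $\varphi$ on the decomposition of $y$ is $\int_{\mathbb R}\Psi$. Its value on the image of the decomposition of $x$ is
$$\frac1\Lambda\int_L^{e^\Lambda L}\!\!\int_{-q}^{|x|}\varphi\bigl(y(F(a),F(a)+\ell\theta_\ell(a)]\bigr)\,da\,\frac{d\ell}{\ell^2}.$$
We turn the latter into the former in five steps.

1) Replace $\varphi(y(\cdot,\cdot])$ by $\Phi$. The error is at most $2n^+/\Lambda$.

2) Replace $\theta_\ell$ by $\theta_L$. The error is at most $I_L=\sup_\ell\|\theta_\ell-\theta_L\|_{L^1}$, where $\ell$ ranges over the band.

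3) For $\theta=\theta_L(a)>0$, substitute $\ell'=\theta\ell$. The normalized integral over $\ell$ becomes
$$\frac\theta\Lambda\int_{\theta L}^{\theta e^\Lambda L}\Phi(F(a),F(a)+\ell')\frac{d\ell'}{\ell'^2}.$$
This differs from $\theta\Psi(F(a))$ by at most $2\theta\ln(1/\theta)/\Lambda\le1/\Lambda$. For $\theta=0$, both quantities vanish. We reach $\int\theta_L(a)\Psi(F(a))\,da$ with error at most $n^+/\Lambda$.

4) This integral equals $\int g(b)\,L^{-1}\int_{b-L}^b\Psi(F(a))\,da\,db$. Replacing $F(a)$ by $F(b)$ gives $\int_0^{|y|}\Psi$, with error at most $2n^+/\Lambda$.

5) Extend the integral to $\mathbb R$. The error is at most $q$.

It remains to bound the average of $I_L$. The map $g\mapsto\theta_\ell$ has Fourier multiplier $\Theta(\ell\xi)$, where $\Theta(u)=(e^{\mathrm iu}-1)/(\mathrm iu)$. We have $|\Theta(u)-1|\le|u|/2$ and $|\Theta(u)|\le\min(1,2/|u|)$. So, throughout a band,
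$$|\Theta(\ell\xi)-\Theta(L\xi)|\le\min\bigl(e^\Lambda L|\xi|,\ 2,\ 4/(L|\xi|)\bigr).$$
Sum the squares of these bounds over the bands. The bands with $e^\Lambda L|\xi|\le2$ contribute at most $16/3$, and so do those with $L|\xi|\ge2$. At most one band remains, so the sum is below 16.

By Plancherel's theorem,
$$\sum_L\sup_\ell\|\theta_\ell-\theta_L\|_{L^2}^2\le16|x|.$$
By the Cauchy–Schwarz inequality, the average of $I_L$ over the $\Lambda^2$ bands is at most $4n^+/\Lambda$. The total error is at most $9n^+/\Lambda+q\le9|x|/\Lambda+2q$. ∎

**Lemma 3.** There is a linear map $\mathcal L$ from vectors indexed by $\Sigma_i^q$ to bags, with $\|\mathcal Lv\|\le|v|_1$, that has the following property. If $h(x)$ occupies the interval $J$ of a string $y\in\Sigma_i^*$, then
$$\|h\beta(x)-\mathcal LW_y(J)\|\le9|x|/\Lambda+5q.$$

*Proof.* Split (3) according to the unit interval $[p,p+1)$ that contains $a+\ell$. Each part has norm at most 1. Let $\mathcal L$ map the unit vector of $u\in\Sigma_i^q$ to the part of $\beta(u)$ with $p=q$.

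For $q\le p\le|h(x)|$, the $p$th part of $\beta(h(x))$ is the image under $\mathcal L$ of the corresponding window of $y$. This accounts for all but at most $2q$ nonzero parts and $q$ windows. Hence $\|\beta(h(x))-\mathcal LW_y(J)\|\le3q$, and Lemma 2 completes the proof. ∎

**Lemma 4.** For all $M\ge1$ and $\eta>0$, there are arbitrarily long strings $\omega$ over $\{1,\dots,M\}$ in which all symbols are equally frequent, and for which
$$d(\omega,\pi(\omega))\le\eta|\omega|$$
for every permutation $\pi$ of the symbols.

*Proof.* List the permutations as $\pi_1,\dots,\pi_Q$, where $Q=M!$, and fix an integer $R>2Q/\eta$. Let $\omega_0$ be a single symbol, and put
$$\omega_{j+1}=\bigl(\pi_1(\omega_j)\cdots\pi_Q(\omega_j)\bigr)^R,\qquad d_j=\max_\pi\frac{d(\omega_j,\pi(\omega_j))}{|\omega_j|}.$$
Both $\omega_{j+1}$ and $\pi(\omega_{j+1})$ consist of $R$ periods of $Q$ blocks. In each of them, the block $\omega_j$ occurs at a fixed place in every period.

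Delete fewer than $Q$ blocks from the start of one string, and equally many from the end of the other, so that these occurrences face each other. At most $(Q-1)R$ other pairs of blocks face each other. Each such pair is at distance at most $d_j|\omega_j|$, since renaming symbols preserves $d$. Therefore
$$d_{j+1}\le(1-1/Q)\,d_j+2/R.$$
So $\limsup d_j\le2Q/R<\eta$. For $j\ge1$, all symbols are equally frequent in $\omega_j$. ∎

**Example 2.** In each round of normal operation, a plant picks an arbitrary symbol $a$ and shows it to three sites. After the fault, it shows them $a$, $\pi(a)$, and $\pi'(a)$, for two fixed permutations. Lemma 4 gives $\rho=0$, whatever the permutations are. The change in the correlation between the records can be hidden at an arbitrarily small rate.

## V. Construction of Paths with Matching Outputs

In this section, $H$ is a graph with $n$ vertices. For $i=1,\dots,m$, the maps $h_i$ and $h'_i$ are labelings of its edges with values in $\Sigma_i\cup\{\varepsilon\}$. Finding a path $z$ with $h_i(z)=h'_i(z)$ is a form of Post's correspondence problem. We seek approximate solutions for all $i$ at once.

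**Definition 4.** A *schedule* is a list of nonnegative bags $\beta_1,\dots,\beta_S$ with the following property. Each $\beta_j$ consists of paths in one strongly connected component $H_j$, and $H_{j+1}$ is equal to or reachable from $H_j$.

Its *volume* $v$ is the sum of the vectors $\#u$, weighted by the coefficients of the paths $u$ in all its bags. Its *mass* $\mu$ is the total mass of the bags. Its *$i$th cost* $\Delta_i$ is the minimum of
$$\sum_{j\in\operatorname{dom}\psi}\|h_i\beta_j-h'_i\beta_{\psi(j)}\|+\sum_{j\notin\operatorname{dom}\psi}\|h_i\beta_j\|+\sum_{j\notin\operatorname{im}\psi}\|h'_i\beta_j\|$$
over the strictly increasing partial maps $\psi$ from $\{1,\dots,S\}$ to itself.

**Lemma 5.** For every schedule, there are arbitrarily large numbers $\kappa$ and paths $\tilde z$ in $H$ such that
$$|\#\tilde z-\kappa v|_1\le\kappa(2n\mu+1),\qquad d(h_i(\tilde z),h'_i(\tilde z))\le\kappa(\Delta_i+4n\mu+1)$$
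for all $i$.

*Proof.* Choose a root in each component. Extend each path in each bag, by at most $2n$ edges, to a closed path at the root. This changes $v$ by at most $2n\mu$ and each cost by at most $4n\mu$. Make the coefficients rational, at a further change of at most $1/2$, and let $Q$ be a common denominator.

Write each modified bag $Q\beta_j$ as a list $u_{j,1},\dots,u_{j,M}$. Pad the lists with empty paths so that $M$ does not depend on $j$, and let $\ell$ bound the lengths of all listed paths. Take $\omega$ from Lemma 4 and put $\kappa=Q|\omega|/M$.

Obtain $z_j$ from $\omega$ by replacing each symbol $a$ with $u_{j,a}$. This is a closed path, and its blocks form the bag $\kappa\beta_j$. Join $z_1,\dots,z_S$ in this order into a path $\tilde z$, using at most $nS$ further edges.

Fix $i$ and an optimal $\psi$, and let $j'=\psi(j)$. Choose $\pi$ attaining (2) for the lists $h_i(u_{j,a})$ and $h'_i(u_{j',a})$. Let $z^*$ be built like $z_{j'}$, but from $\pi(\omega)$. Then
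$$d(h_i(z_j),h'_i(z^*))\le\kappa\|h_i\beta_j-h'_i\beta_{j'}\|,\qquad d(h'_i(z^*),h'_i(z_{j'}))\le\eta\ell|\omega|.$$
An unmatched string $h_i(z_j)$ has length $\kappa\|h_i\beta_j\|$, and likewise for $h'_i$.

Since $\psi$ is increasing, these bounds can be added. The distance between $h_i(\tilde z)$ and $h'_i(\tilde z)$ thus exceeds $\kappa$ times the modified cost by at most $S\eta\ell|\omega|+2nS$. Choose $\eta$ small and then $\omega$ long, so that this is at most $\kappa/2$. Both inequalities follow. ∎

We now fix the remaining parameters:
$$q=\lceil e^{\Lambda^3}\rceil,\qquad D=\max_i|\Sigma_i|^q,\qquad T=2mD\Lambda^2,\qquad B=\Lambda^{T+1}. \tag{4}$$

**Theorem 1.** Let $z$ be a path in $H$ whose length $N$ is sufficiently large in terms of $H$, the alphabets, and $\Lambda$. Suppose that one of the following holds.

(a) For every $i$, the strings $h_i(z)$ and $h'_i(z)$ have the same $(q,B)$-report.

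(b) $H$ is strongly connected, and $|W(h_i(z))-W(h'_i(z))|_1\le N/\Lambda$ for every $i$.

Put $\eta_0=40n/\Lambda$. Then there are arbitrarily large $\kappa$ and paths $\tilde z$ such that, for all $i$,
$$|\#\tilde z-\kappa\,\#z|_1\le\eta_0\kappa N,\qquad d(h_i(\tilde z),h'_i(\tilde z))\le\eta_0\kappa N.$$

*Proof.* Terms written $O(1)$ are independent of $z$.

In case (b), use the schedule with the single bag $\beta(z)$. Its volume is $\#z$ and its mass is at most $N/\Lambda^3+1$. By Lemma 3, its costs are at most $19N/\Lambda+10q$. Lemma 5 gives the result.

In case (a), the blocks must respect the order of the components. We proceed in three steps.

*Step 1: Cutting $z$ into pieces.* For $j\ge1$, cut $z$ into $\Lambda^j$ pieces at the positions $\lfloor aN/\Lambda^j\rfloor$. These partitions are nested.

For a given $i$, the strings $y=h_i(z)$ and $y'=h'_i(z)$ have a common length $Y\le N$. On $(p-1,p]$, let $g$ and $g'$ be the unit vectors of their windows at $p$. The images of the pieces under $h_i$ partition $(0,Y]$ into intervals. Let $E_j$ be the operator that averages over these intervals, and define $E'_j$ from $h'_i$ in the same way.

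The sum over $i$ of $\|E_jg\|_{L^2}^2+\|E'_jg'\|_{L^2}^2$ is nondecreasing in $j$ and at most $2mN$. Choose $1\le j\le T$ such that it grows by at most $2mN/T$ from $j$ to $j+1$. By orthogonality and the Cauchy–Schwarz inequality, for every $i$,
$$\|E_{j+1}g-E_jg\|_{L^1}\le N/\Lambda,\qquad\|E'_{j+1}g'-E'_jg'\|_{L^1}\le N/\Lambda. \tag{5}$$
Here the norms sum over all coordinates.

Put $R=\Lambda^j$. Let $\chi$ be the coordinatewise sign of $E_jg-E'_jg'$; it has at most $2R$ jumps. Consider the three functions
$$E_{j+1}g-g,\qquad g-g',\qquad g'-E'_{j+1}g'.$$
Each has pointwise $\ell_1$ norm at most 2. Each has integral zero on every cell of some partition into intervals of length at most $N/(R\Lambda)+1$. For $g-g'$, this holds because the reports agree and $B\ge R\Lambda$.

Only the cells with a jump of $\chi$ in their interior contribute to the inner product with $\chi$. Each of the three inner products is therefore at most $4N/\Lambda+4R$. Together with (5), this gives
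$$\|E_jg-E'_jg'\|_{L^1}\le14N/\Lambda+O(1).$$

Let $x_1,\dots,x_R$ be the pieces, and let $J_a$ and $J'_a$ be the intervals occupied by $h_i(x_a)$ and $h'_i(x_a)$. On $J_a$, the function $E_jg$ equals $W_y(J_a)/|J_a|$, and similarly for $E'_jg'$. Lemma 3 now yields
$$\sum_{a,b}|J_a\cap J'_b|\,\left\|\frac{h_i\beta(x_a)}{|J_a|}-\frac{h'_i\beta(x_b)}{|J'_b|}\right\|\le\frac{32N}\Lambda+O(1), \tag{6}$$
where the sum is over nonempty intersections.

*Step 2: One ordered list for all $i$.* Whenever $J_a$ is nonempty, let $F$ map $(a-1,a]$ affinely and increasingly onto $J_a$. Define $F'$ from the intervals $J'_b$ in the same way.

The partial map $F'^{-1}\circ F$ is strictly increasing. On $I_{ab}=F^{-1}(J_a\cap J'_b)$ it has the form
$$\xi\mapsto\sigma\xi+\tau,\qquad\sigma=|J_a|/|J'_b|.$$
Over all $i,a,b$ there are finitely many slopes $\sigma$, offsets $\tau$, and endpoints of the intervals $I_{ab}$ and their images. All of them are rational.

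Choose a finite set $\mathcal R$ of positive rationals with two properties.

- For each slope $\sigma$, at most $|\mathcal R|/\Lambda$ elements $\lambda\in\mathcal R$ have $\sigma\lambda\notin\mathcal R$. The same number then have $\lambda/\sigma\notin\mathcal R$.
- The number 1, all offsets, and all endpoints are integer multiples of every $\lambda\in\mathcal R$.

For the first property, take all products of the primes that occur in the slopes, with exponents in a sufficiently long interval. Dividing this set by a suitable integer gives the second property and preserves the first.

A *slot* is a pair $(\xi,\lambda)$ with $\lambda\in\mathcal R$ and $\xi\in\lambda\mathbb Z\cap(0,R]$. Give it the bag
$$\frac{\lambda}{|\mathcal R|}\,\beta(x_{\lceil\xi\rceil}),$$
and order the slots lexicographically. For each $\lambda$, the interval $(a-1,a]$ contains $1/\lambda$ slots. So the bags of its slots add up to $\beta(x_a)$. The list has volume $\#z$ and mass at most $N/\Lambda^3+R$.

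For the given $i$ and for $\xi\in I_{ab}$, define
$$\psi(\xi,\lambda)=(\sigma\xi+\tau,\ \sigma\lambda)\qquad\text{whenever }\sigma\lambda\in\mathcal R.$$
This map is strictly increasing. If $\lambda,\sigma\lambda\in\mathcal R$, it maps the slots in $I_{ab}\times\{\lambda\}$ bijectively onto those in $(\sigma I_{ab}+\tau)\times\{\sigma\lambda\}$. There are $|J_a\cap J'_b|/(\lambda|J_a|)$ such slots, and each contributes
$$\frac{\lambda|J_a|}{|\mathcal R|}\left\|\frac{h_i\beta(x_a)}{|J_a|}-\frac{h'_i\beta(x_b)}{|J'_b|}\right\|$$
to the cost. So the matched slots contribute at most the left side of (6).

For each $(a,b)$, every unmatched value of $\lambda$, on either side, contributes $|J_a\cap J'_b|/|\mathcal R|$. These terms add up to at most $2N/\Lambda$. A piece with an empty image contributes nothing on that side. Hence every cost of the list is at most $34N/\Lambda+O(1)$.

*Step 3: Assembly.* Fewer than $n$ pieces contain an edge between two different components. Their total length is at most $nN/\Lambda+n$. Replace their bags by zero, and assign to each piece the component of its first vertex.

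The list is now a schedule. Its volume is within $nN/\Lambda+n$ of $\#z$, and its costs are at most $(34+2n)N/\Lambda+O(1)$. For large $N$, Lemma 5 gives both inequalities. ∎

## VI. Computation of the Critical Rate

We say that $G$ is *$r$-diagnosable from $(q,B)$-reports* if Definition 1 holds when each tuple of records is replaced by the tuple of their reports. Let $\rho_{q,B}$ be the corresponding critical rate. Clearly $\rho_{q,B}\le\rho$.

**Proposition 2.** Given $q$, $B$, and a rational $r$, one can decide in elementary time whether $G$ is $r$-diagnosable from $(q,B)$-reports.

*Proof.* Augment $G_a$ with a fault flag. For each site, also store the last $q-1$ symbols and a segment number in $\{1,\dots,B\}$ that may increase at any time. By Parikh's theorem [19], the edge counts of the paths from the initial vertices form an effectively semilinear set.

The length of the run, the number of events before its first fault, the cost, and the window counts of each segment are linear in these edge counts. The requirement that the segments have the lengths prescribed in Definition 3 is expressible in Presburger arithmetic.

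The whole property, including the quantifiers over $C$, $k$, and $n_0$, is thus a Presburger sentence of elementary size. Such sentences are decidable in elementary time [20]. ∎

**Algorithm 1: Approximation of the critical rate**

*Input:* $G$, the sites, the costs, and a rational $\gamma\in(0,1]$.

*Output:* A rational number $\hat r$.

1. Set $\Lambda=\lceil12000\,m^2c^3|X|^2/\gamma\rceil$, and obtain $q$ and $B$ from (4).
2. For each positive multiple $r$ of $\gamma$ with $r\le mc$, decide whether $G$ is $r$-diagnosable from $(q,B)$-reports.
3. Return the largest $r$ that passes, or 0 if none does.

**Theorem 2.** In the attack model of Section III, for any number of sites, the parameters of Algorithm 1 satisfy
$$\rho-\gamma\le\rho_{q,B}\le\rho .$$
The algorithm runs in elementary time, and $\rho-2\gamma\le\hat r\le\rho$.

*Proof.* Let $r\in[0,mc]$, and suppose that $G$ is not $r$-diagnosable from $(q,B)$-reports. We show that it is not $(r+\gamma)$-diagnosable. This gives the first claim, and the others then follow from Proposition 2.

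Let $H$ be the interleaving of $G_a$ and $G_N$. Its vertex set is $X\times X_N$. A *left* edge moves the first component along an edge of $G_a$, and a *right* edge moves the second along an edge of $G_N$.

Let $h_i$ equal $o_i$ on left edges and $\varepsilon$ on right edges, and define $h'_i$ the other way around. Since $n\le|X|^2$, the choice of $\Lambda$ gives
$$8mc\,\eta_0\le\gamma/(36mc^2). \tag{7}$$

For some fixed $C$ and $k$, there are arbitrarily long attacked $k$-faulty runs whose reports equal those of attacked normal runs, with both excesses at most $C$. Traversing the first run and then the second gives a path $z$ in $H$ that satisfies (a). Take its length $N$ so large that Theorem 1 applies and $C,k\le\eta_0N$. Let $\tilde z$ and $\kappa$ be given by that theorem.

Project $\tilde z$ onto its left and right paths. In $z$, at most $k$ left plant edges start outside $X_F$. The new left path therefore has at most $2\eta_0\kappa N$ such edges, and they occur before it enters $X_F$.

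Delete these edges. Move the insertion loops outside $X_F$ to the first state of $X_F$ on the path, or to any state of $X_F$ if there is none. The left path now lies in $G_F$.

The resulting pair has size at least $(1-3\eta_0)\kappa N\ge\kappa N/2$. Each excess is at most
$$\kappa C+3mc\,\eta_0\kappa N\le4mc\,\eta_0\kappa N,$$
and the distance between the outputs is at most $3m\eta_0\kappa N$. The pair is thus an $8mc\,\eta_0$-collision. Since $\kappa$ is arbitrarily large, (7) and Lemma 1 complete the proof. ∎

Theorem 2 applies to every choice of sites. Two sensor configurations for the same plant can therefore be compared by their critical rates, to any accuracy. For diagnosis in this attack model, this answers the question of [8] on multiple units in principle, though not efficiently.

## VII. Diagnosis with One Counter per Site

Call the plant *recurrent* if both $G_F$ and $G_N$ are strongly connected. Given tables $\varphi_i:\Sigma_i^q\to\mathbb Z$, the *score* of a tuple $y$ is
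$$S(y)=\sum_{i=1}^m\varphi_i\cdot W(y_i).$$
Site $i$ maintains its term with one counter and its last $q-1$ symbols.

To find the tables, let $\hat G_F$ and $\hat G_N$ be disjoint copies of $G_F$ and $G_N$, augmented with the last $q-1$ symbols of each site. For an edge $e$, let $W(e)$ count the windows that $e$ completes, separately for each site.

The linear program $\mathrm{LP}(r)$ asks for a nonnegative circulation $f$ on $\hat G_F\cup\hat G_N$, of total weight 1, such that
$$\sum_{e\in\hat G_F}f(e)w(e)\le0,\qquad\sum_{e\in\hat G_N}f(e)w(e)\le0,\qquad\sum_{e\in\hat G_F}f(e)W(e)=\sum_{e\in\hat G_N}f(e)W(e).$$

**Theorem 3.** Let $G$ be recurrent, let $r\in[0,mc]$ be rational, and let $\gamma$ and $q$ be as in Algorithm 1.

1) If $\mathrm{LP}(r)$ is feasible, then $\rho\le r+\gamma$.

2) Otherwise, one can compute tables $\varphi_i$ and a constant $K$ such that, for all $C$ and $k$,
$$S(y)\le-|t|+K(C+1)\quad\text{if $t$ is normal and }y\in A_{C+r|t|}(t),$$
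$$S(y)\ge|s|-K(C+k+1)\quad\text{if $s$ is $k$-faulty and }y\in A_{C+r|s|}(s).$$
In particular, $\rho\ge r$.

Consequently, for every rate below $\rho$, some score yields a correct diagnoser that raises an alarm when $S>K(C+1)$. Its detection time is linear in $C+k+1$.

*Proof.* 1) Scale a rational solution to an integer circulation, and decompose it into cycles. Repeat each cycle $\nu$ times and project it to $G_F$ or $G_N$. Within each of these two graphs, join the repeated cycles by paths of bounded length.

The two resulting paths have total length at least $\nu$ and excesses bounded above by a constant. At each site, their window counts differ by $O(1)$, because each junction affects only a bounded number of windows.

The interleaving of $G_F$ and $G_N$ is strongly connected, so Theorem 1(b) applies for large $\nu$. As in the proof of Theorem 2, it yields $8mc\,\eta_0$-collisions of arbitrarily large size. Lemma 1 gives $\rho\le r+\gamma$.

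2) We use Motzkin's transposition theorem [21] in the following form. If no nonzero $f\ge0$ satisfies $M_1f=0$ and $M_2f\le0$, then some vector $u_1M_1+u_2M_2$ with $u_2\ge0$ has all entries positive.

After scaling, this gives an integer vector $\varphi=(\varphi_1,\dots,\varphi_m)$, numbers $\lambda_F,\lambda_N\ge0$, and a function $p$ on the vertices. For every edge $e$ from $x$ to $x'$, they satisfy
$$\varphi\cdot W(e)+\lambda_Fw(e)+p(x')-p(x)\ge1\qquad(e\in\hat G_F),$$
$$-\varphi\cdot W(e)+\lambda_Nw(e)+p(x')-p(x)\ge1\qquad(e\in\hat G_N).$$
Summing the second inequality along an attacked normal run gives the first bound.

For an attacked $k$-faulty run, delete the at most $k$ plant edges that start outside $X_F$, and move the insertion loops as before. This changes the length, the excess, and the score by $O(k)$. Summing the first inequality along the remaining path gives the second bound.

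Finally, given a rate below $\rho$, choose a rational $r$ between it and $\rho$, and take $\gamma<\rho-r$. Then case 1 is impossible. ∎

For recurrent plants, $\rho$ can thus be approximated by linear programs alone. Their size is doubly exponential in a polynomial of $c$, $1/\gamma$, and the size of the input.

Definition 1 lets the attacker spend its budget at any point of the run. For recurrent plants, this freedom does not affect the critical rate.

**Corollary 1.** Let $G$ be recurrent and $r>\rho$. There are a constant $C$ and an ultimately periodic infinite attacked run, containing a fault, with the following property. On every prefix $s$, the attack costs at most $C+r|s|$, and the records lie in $A_{C+r|t|}(t)$ for some normal run $t$.

*Proof.* Choose $r'$ with $\rho<r'<r$, and take a violation of (1) at rate $r'$ with fixed constants and a long faulty run $s$. Remove the plant edges that start outside $X_F$ from the faulty path, as above. Extend both paths by $O(1)$ edges to closed paths of $G_F$ and $G_N$.

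Cancel $O(1)$ operations on the normal path, so that it costs at most $r'$ per plant event. By (F1), the faulty path can restore equality of the outputs at a further cost $O(1)$. If $s$ is long enough, that path costs at most $r$ per plant event.

Reach the two closed paths from $X_0$ and repeat them forever. The initial parts and any incomplete period cause a bounded discrepancy, which (F1) absorbs into $C$. ∎

## VIII. Undecidability of a Zero Critical Rate

A Wang tile is a unit square with colored sides. Berger [22] proved that it is undecidable whether a finite set of such tiles can tile the plane with matching colors on adjacent sides. By compactness, a set tiles the plane if and only if it tiles every finite square.

**Theorem 4.** It is undecidable whether $\rho=0$, even for recurrent plants with two sites, unit costs, and no substitutions.

*Proof.* Given a set of tiles, let $\Sigma_1$ contain an event $a^1$ for each color $a$, together with a separator $\diamond$. Let $\Sigma_2$ contain an event $a^2$ for each color $a$.

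The normal part has a cycle $a^1a^2$ at the initial state for each color $a$. The faulty part has a state for each color, and an unobservable fault leads from the initial state to one of them. A tile with north color $a$ and south color $b$ gives a path $a^1b^2$ from its west color to its east color. There is a $\diamond$-transition from every color to every color. This plant is live and recurrent.

We show that $\rho=0$ if and only if the set tiles the plane.

($\Leftarrow$) After the fault, read a tiled $n\times n$ square row by row from the bottom, with $\diamond$ before each row. Delete the separators, the north colors of the top row, and the south colors of the bottom row. The two records now spell the same sequence of colors, so they are the records of a normal run.

The cost is $3n$, and the run has more than $2n^2$ events. Hence $G$ is not $r$-diagnosable for any $r>0$.

($\Rightarrow$) Fix $n$, and let $r>0$ be small. For some fixed $C$ and $k$, there are violations of (1) with arbitrarily long $s$. Every event except the fault is seen by exactly one site, so $|t|\le2|s|+3C$. By (F2),
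$$d(P(s),P(t))\le6r|s|+O(1).$$

Let $s$ read $M$ complete tiles. The strings $P_1(t)$ and $P_2(t)$ contain no separator, and they spell the same colors except possibly for one last symbol. For long $s$, it follows that $s$ has $O(rM)$ separators. It also follows that the strings of north colors and of south colors of its tiles are at distance $O(rM)$. The implied constants are absolute.

A longest common subsequence of these two strings gives a strictly increasing partial map $\psi$ on $\{1,\dots,M\}$. The north color of tile $p$ is the south color of tile $\psi(p)$.

Call $p$ *good* if $\psi(p)$ and $\psi(p+1)$ are defined and consecutive, and no separator lies between tiles $p$ and $p+1$. All but $O(rM)$ positions are good.

Each partial map $p\mapsto\psi^j(p)+l$ is injective. Consider, for a starting position $p$, the first pair $(j,l)$ in lexicographic order, with $0\le j,l<n$, at which $\psi^j(p)+l$ fails to be good. That position is defined, because all earlier ones are good. Hence at most $O(n^2rM)$ starting positions have such a pair.

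For small $r$, some starting position $p$ has none. The tiles at the positions $\psi^j(p)+l$ then tile an $n\times n$ square. ∎

By Theorem 2, a positive critical rate can always be certified by running Algorithm 1 with decreasing $\gamma$. By Theorem 4, there is no computable bound on how small $\gamma$ must be.

## IX. Conclusions

We considered joint diagnosis against an attacker that can insert and delete any symbol at any site, under a budget proportional to the number of plant events. The critical rate is computable to any accuracy, although it is undecidable whether it vanishes. Below that rate, local substring counts suffice for diagnosis. For recurrent plants, so does a sum of local scores.

Several questions remain. The window length in (4) is exponential in a power of $1/\gamma$, and we do not know whether a polynomial length suffices. Lemma 1 needs all insertions and deletions to be available, so protected symbols are not covered. Neither are errors that are forced to affect several sites together [10].
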